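# Sharp Thresholds for Uncoordinated Non-Increasing Stepsizes in Subnetwork Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed subgradient algorithm of Lou, Hong, Xie, Shi and Johansson when the two opposing subnetworks choose their non-increasing stepsize sequences independently. The action sets are compact and the switching graphs are uniformly jointly strongly connected. For $\mu$-strongly convex-concave games, we first prove convergence to the Nash equilibrium whenever each sequence $\{\gamma_k\}$ is square summable and satisfies $\liminf k\gamma_k>1/(2\mu)$. Cube summability suffices if the local objectives have Lipschitz gradients and the equilibrium is interior. We then show that the exponents $2$ and $3$ and the constant $1/(2\mu)$ cannot be improved. If both sequences lie between constant multiples of $k^{-b}$ and $k^{-a}$, with $0<a\le b<1$, the error is $O(k^{(b-\kappa a)/2})$, where $\kappa=2$ and $\kappa=3$ in the two cases. Examples on a fixed three-agent network show that this exponent is optimal for $b\le\kappa a$ and that convergence can fail for $b>\kappa a$. Finally, such a band guarantees convergence in all strictly convex-concave games if and only if $a=b$.

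## I. Introduction

Distributed subgradient methods allow a group of agents to minimize a sum of private convex functions through local averaging [3]. When a second group tries to maximize the same sum, the task becomes the computation of a Nash equilibrium of a zero-sum game between two subnetworks. This model was introduced in [2] for fixed graphs in continuous time.

Lou et al. [1] gave a discrete-time algorithm for switching graphs. They proved convergence in strictly convex-concave games, using stepsizes that compensate for the unequal influence of the agents. Regret bounds for the same model appear in [4]. Imbalance among cooperating agents has also been studied further: unbalanced switching can destroy convergence [5], it can be corrected online [6], and inconsistent adaptive stepsizes can be corrected by tracking [7].

In all the convergence theorems of [1], the two subnetworks build their stepsizes from one common sequence, although they are opponents. The last-iterate results for unequal stepsizes that we know of also tie the sequences together. They require limiting ratios for the accumulated stepsizes [8], [9], a ratio tending to zero [10], or a ratio close to one relative to the conditioning of the game [11]. Regret bounds [12] need no such relation, but they control only time averages. On the negative side, nonnegative stepsizes fail on the unconstrained bilinear game [13], which is not strictly convex-concave.

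In this paper, we ask how far the results of [1] extend if each subnetwork follows its own non-increasing sequence, with no condition relating the two. For compact action sets, the answer is as follows.

- In $\mu$-strongly convex-concave games, it suffices that each sequence is square summable and has $\liminf k\gamma_k>1/(2\mu)$. The ratio of the sequences may oscillate between $0$ and $\infty$. With Lipschitz gradients and an interior equilibrium, cubes may replace squares. We also obtain last-iterate rates.
- The summability exponents, the rate exponents and the constant are optimal. The examples for the exponents use a fixed three-agent network and apply to every initial condition. Their two sequences agree outside a set of density zero, and their ratio can be kept in any prescribed neighborhood of one.
- In merely strictly convex-concave games, two square-summable sequences with $k\gamma_k\to\infty$ can fail. We determine exactly which power-law bands of stepsizes are safe.

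Several ingredients are classical. Weighting distances by inverse stepsizes is standard in regret analysis [12] and in energy arguments for bilinear games [14]. Our counterexamples use parametric resonance [15, §25] to amplify a constant-stepsize bias of the kind studied in [16]. To our knowledge, the convergence conditions and matching lower bounds are new.

Section II collects preliminaries and Section III states the problem. Section IV presents the results, which are proved in Section V. Section VI contains worked examples and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the maximum norm, $P_X$ the projection onto $X$, and $\mathrm i$ the imaginary unit. The letter $C$ denotes positive constants that are independent of time and may change from line to line.

## II. Preliminaries

### A. Graph Theory

A stochastic matrix $A=(a_{ij})$ defines a digraph with an arc $(j,i)$ whenever $a_{ij}>0$. A sequence of digraphs is *uniformly jointly strongly connected* (UJSC) if, for some $T$, the union of any $T$ consecutive graphs is strongly connected. Write $\Phi(k,s)=A(k)\cdots A(s)$. The following is [1, Lemma 5.5], which is based on [3].

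**Lemma 2.1.** Let the stochastic matrices $A(k)$ have positive diagonals, nonzero entries bounded away from zero, and UJSC graphs. Then there are stochastic vectors $\phi(s)$ and $\rho\in(0,1)$ such that $\inf_{i,s}\phi_i(s)>0$ and
$$|\Phi(k,s)_{ij}-\phi_j(s)|\le C\rho^{k-s},\qquad k\ge s.$$

Letting $k\to\infty$ in $\Phi(k,s)=\Phi(k,s+1)A(s)$ gives $\phi(s)'=\phi(s+1)'A(s)$.

### B. Convex-Concave Functions and Saddle Points

A function $U$ is *$\mu$-strongly convex-concave* on $X\times Y$ if $U(x,y)-\frac\mu2|x|^2+\frac\mu2|y|^2$ is convex in $x$ and concave in $y$ there. A finite convex-concave function on the whole space is Lipschitz on bounded sets [17, Theorem 35.1], so its partial subgradients are bounded on such sets. By the minimax theorem it has a saddle point $z^*=(x^*,y^*)$ on any product $X\times Y$ of nonempty compact convex sets. Define
$$\Upsilon(z)=U(x,y^*)-U(x^*,y),\qquad z=(x,y)\in X\times Y.$$
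If $U$ is strictly convex-concave, then $z^*$ is unique and $\Upsilon(z)>0$ for $z\ne z^*$. If $U$ is $\mu$-strongly convex-concave, then $\Upsilon(z)\ge\frac\mu2|z-z^*|^2$.

## III. Nash Equilibrium Computation with Uncoordinated Stepsizes

The network $\Xi$ consists of a minimizing subnetwork with $n_1$ agents and a maximizing subnetwork with $n_2$ agents. Their private objectives are $f_i$ and $g_j$, and their internal weight matrices are $A_1(k)$ and $A_2(k)$.

**A1** *(Game)* The sets $X\subset\mathbb R^{m_1}$ and $Y\subset\mathbb R^{m_2}$ are nonempty, compact and convex. All $f_i,g_j$ are finite and convex-concave on $\mathbb R^{m_1}\times\mathbb R^{m_2}$, and $U=\sum_if_i=\sum_jg_j$ on $X\times Y$.

**A2** *(Connectivity)* Both internal graph sequences are UJSC. For some $T$, every agent hears from the other subnetwork at least once in any $T$ consecutive steps.

**A3** *(Weights)* The matrices $A_\ell(k)$ are stochastic, with positive diagonals and nonzero entries bounded away from zero.

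The algorithm of [1] is
$$
\begin{aligned}
x_i(k+1)&=P_X\big(\hat x_i(k)-\alpha_{i,k}q_{1i}(k)\big),& q_{1i}(k)&\in\partial_xf_i(\hat x_i(k),\breve y_i(k)),\\
y_j(k+1)&=P_Y\big(\hat y_j(k)+\beta_{j,k}q_{2j}(k)\big),& q_{2j}(k)&\in\partial_yg_j(\breve x_j(k),\hat y_j(k)).
\end{aligned}\tag{1}
$$
Here $\hat x_i(k)=\sum_lA_1(k)_{il}x_l(k)$ and $\hat y_j(k)=\sum_lA_2(k)_{jl}y_l(k)$. The vectors $\breve y_i(k)$ and $\breve x_j(k)$ are convex combinations of the opposing states received at the agent's latest contact, up to and including time $k$. Initial states and initial stored values lie in the action sets.

Let $\phi^1,\phi^2$ be given by Lemma 2.1. We take
$$\alpha_{i,k}=\frac{\alpha_k}{\phi^1_i(k+1)},\qquad \beta_{j,k}=\frac{\beta_k}{\phi^2_j(k+1)}.\tag{2}$$
For $\alpha_k=\beta_k$ this is the rule of [1, Theorem 4.4]. On weight-balanced graphs, (2) simply says that teammates use equal stepsizes.

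**A4** *(Stepsizes)* Each of $\{\alpha_k\}$ and $\{\beta_k\}$ is positive, non-increasing, and tends to zero.

Put $\underline\gamma_k=\min\{\alpha_k,\beta_k\}$ and $\bar\gamma_k=\max\{\alpha_k,\beta_k\}$. For $0<a\le b\le1$, the *band* $\Gamma(a,b)$ is the set of non-increasing sequences with $C^{-1}k^{-b}\le\gamma_k\le Ck^{-a}$ for some $C$ and all $k\ge1$.

We consider three nested classes of games satisfying **A1**:

- $\mathcal C_1$: $U$ is strictly convex-concave on $X\times Y$.
- $\mathcal C_2$: $U$ is $\mu$-strongly convex-concave on $X\times Y$ for some modulus $\mu>0$.
- $\mathcal C_3$: in addition, all $f_i,g_j$ have Lipschitz gradients on $X\times Y$, and $z^*$ is an interior point of $X\times Y$.

**Definition 3.1.** Let $E(k)=\max_{i,j}\{|x_i(k)-x^*|,|y_j(k)-y^*|\}$. The network *achieves the Nash equilibrium* if $E(k)\to0$ for all initial conditions and all choices of subgradients.

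*Remark 3.1.* Assumption **A1** implies the saddle point and bounded subgradient assumptions of [1]. Conversely, bounded subgradients and strong convexity-concavity force $X$ and $Y$ to be bounded. Compactness is therefore an added restriction only for $\mathcal C_1$.

## IV. Main Results

We first give convergence results for strongly convex-concave games, then the matching lower bounds, and finally treat strictly convex-concave games. All statements concern algorithm (1) with stepsizes (2).

### A. Convergence without Coordination

**Theorem 4.1.** Suppose **A1**–**A4** hold and the game belongs to $\mathcal C_\kappa$, $\kappa\in\{2,3\}$, with modulus $\mu$. If
$$\sum_k(\alpha_k^\kappa+\beta_k^\kappa)<\infty,\qquad \liminf_{k\to\infty}k\underline\gamma_k>\frac1{2\mu},$$
then $\Xi$ achieves the Nash equilibrium.

**Theorem 4.2.** Suppose **A1**–**A3** hold and the game belongs to $\mathcal C_\kappa$, $\kappa\in\{2,3\}$. If $\{\alpha_k\},\{\beta_k\}\in\Gamma(a,b)$ with $b<1$, then
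$$E(k)=O\big(k^{(b-\kappa a)/2}\big).$$

Both theorems are proved in Section V.B.

*Remark 4.1.* Each subnetwork can check these conditions without knowing the other's sequence. The proofs follow a single trajectory, so the sequences may also be generated online.

### B. Lower Bounds

**Theorem 4.3.** Let $\kappa\in\{2,3\}$, $0<a\le b<1$, $\tau<(b-\kappa a)/2$ and $\lambda\in(1,2]$. There exist a fixed three-agent network with weight-balanced subnetworks satisfying **A2** and **A3**, a game in $\mathcal C_\kappa$, and sequences $\{\alpha_k\},\{\beta_k\}\in\Gamma(a,b)$ such that:

(i) $\lambda^{-2}\le\alpha_k/\beta_k\le\lambda^2$ for all $k$, and $\alpha_k=\beta_k$ outside a set of density zero;

(ii) for every initial condition,
$$\limsup_{k\to\infty}\frac{E(k)}{\min\{1,k^\tau\}}>0.$$

In particular, if $b>\kappa a$, one can take $\tau=0$, and then no trajectory converges to the equilibrium.

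The proof is in Section V.C. The example for $\kappa=2$ is continuously differentiable and has an interior equilibrium, so it does not depend on a choice of subgradients.

The constant in Theorem 4.1 is also optimal.

**Theorem 4.4.** Let $\mu>0$ and $0<c_0<1/2$. There exist a scalar quadratic game in $\mathcal C_3$ with modulus $\mu$ and one agent per side, and sequences in $\Gamma(1,1)$ with $\liminf k\underline\gamma_k>c_0/\mu$, for which $\Xi$ does not achieve the Nash equilibrium.

The proof is in Section V.D.

*Remark 4.2.* The threshold $1/(2\mu)$ comes from the lack of coordination, since no such bound is needed for a common sequence [1, Theorem 4.4]. The threshold $b=3a$ comes from the network: it disappears when there is one agent per side and information is always current (Remark 5.1).

### C. Strictly Convex-Concave Games

**Theorem 4.5.** Let $0<a\le b\le1$. The Nash equilibrium is achieved for every network satisfying **A2** and **A3**, every game in $\mathcal C_1$, and every pair of sequences in $\Gamma(a,b)$ if and only if $a=b<1$.

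The proof is in Section V.E. The three classes can now be compared in one statement.

**Corollary 4.1.** For $\kappa\in\{1,2,3\}$ and every $p>\kappa$, the Nash equilibrium can fail to be achieved in $\mathcal C_\kappa$ although **A1**–**A4** hold, $\sum_k(\alpha_k^p+\beta_k^p)<\infty$, and $k\underline\gamma_k\to\infty$.

Indeed, take $a\in(1/p,1/\kappa)$ and $b\in(\kappa a,1)$ in Theorem 4.3 or 4.5. The case $\kappa=1$, $p=2$ shows that Theorems 4.1(i) and 4.4 of [1] do not extend to two separately chosen sequences, even with $k\underline\gamma_k\to\infty$.

## V. Proofs

### A. Supporting Lemmas

Let $\rho$ satisfy Lemma 2.1 for both subnetworks, and define
$$\bar x(k)=\sum_i\phi_i^1(k)x_i(k),\quad \bar y(k)=\sum_j\phi_j^2(k)y_j(k),\quad d_k=\rho^k+\sum_{s=0}^k\rho^{k-s}\bar\gamma_s.$$
Splitting the sum at $k/2$ gives
$$\bar\gamma_k\le d_k\le C\big(\rho^{k/2}+\bar\gamma_{\lfloor k/2\rfloor}\big).\tag{3}$$
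The first lemma is a standard consensus estimate.

**Lemma 5.1.** Under **A1**–**A4**, the vectors $x_i(k)$, $\hat x_i(k)$ and $\breve x_j(k)$ are within $Cd_k$ of $\bar x(k)$, and $|\bar x(k+1)-\bar x(k)|\le C\alpha_k$. The corresponding statements hold for $y$ and $\beta_k$.

*Proof:* Let $\epsilon_i(k)=x_i(k+1)-\hat x_i(k)$. Since $\hat x_i(k)\in X$, we have $|\epsilon_i(k)|\le C\alpha_k$. The identity $\phi^1(k)'=\phi^1(k+1)'A_1(k)$ gives
$$\Delta_k:=\bar x(k+1)-\bar x(k)=\sum_i\phi_i^1(k+1)\epsilon_i(k).\tag{4}$$
With $\Phi^1(k-1,k)=I$, it follows that
$$x_i(k)-\bar x(k)=\sum_l\big(\Phi^1(k-1,0)_{il}-\phi^1_l(0)\big)x_l(0)+\sum_{s<k}\sum_l\big(\Phi^1(k-1,s+1)_{il}-\phi^1_l(s+1)\big)\epsilon_l(s).$$
Lemma 2.1 bounds this by $Cd_k$, and the bound passes to $\hat x_i(k)$ by convexity. For $k\ge T$, the vector $\breve x_j(k)$ is a convex combination of states at a time $s\in(k-T,k]$. Its bound follows from (4) and $d_s\le\rho^{-T}d_k$ for all such $s$. The times $k<T$ are covered by enlarging $C$. $\square$

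Write $\bar z(k)=(\bar x(k),\bar y(k))$ and $r_k=|\bar z(k)-z^*|$, and set
$$W_k=\beta_k|\bar x(k)-x^*|^2+\alpha_k|\bar y(k)-y^*|^2.$$
Thus each side's error is weighted by the *opponent's* stepsize. We have
$$\underline\gamma_kr_k^2\le W_k\le\bar\gamma_kr_k^2,\qquad E(k)\le r_k+Cd_k.\tag{5}$$

**Lemma 5.2.** Suppose **A1**–**A4** hold.

(i) In $\mathcal C_1$, $\;W_{k+1}\le W_k-\alpha_k\beta_k\big(2\Upsilon(\bar z(k))-Cd_k\big)$.

(ii) In $\mathcal C_\kappa$, $\kappa\in\{2,3\}$, for each $\nu\in(0,2\mu)$ and all large $k$,
$$W_{k+1}\le(1-\nu\underline\gamma_k)W_k+C\underline\gamma_kd_k^\kappa.\tag{6}$$

*Proof:* We omit the argument $k$ where possible. For $x\in X$, the projection satisfies $|\hat x_i+\epsilon_i-x|\le|\hat x_i-\alpha_{i,k}q_{1i}-x|$. Squaring and using the subgradient inequality gives
$$\langle\epsilon_i,\hat x_i-x\rangle\le\alpha_{i,k}\big(f_i(x,\breve y_i)-f_i(\hat x_i,\breve y_i)\big)+C\alpha_k^2.$$
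By Lemma 5.1, replacing $\hat x_i,\breve y_i$ with $\bar x,\bar y$ costs at most $C\alpha_kd_k$. Multiply by $\phi^1_i(k+1)$ and sum over $i$. From (2) and (4),
$$\langle\Delta_k,\bar x-x\rangle\le\alpha_k\big(U(x,\bar y)-U(\bar x,\bar y)\big)+C\alpha_kd_k.\tag{7}$$

Take $x=\bar x+t(x^*-\bar x)$ with $t\in(0,1]$, and put $\xi_k=|\bar x(k)-x^*|^2$. With $\mu=0$ in case (i), convexity gives
$$U(x,\bar y)-U(\bar x,\bar y)\le t\big(U(x^*,\bar y)-U(\bar x,\bar y)\big)-\tfrac\mu2t(1-t)\xi_k.$$
Since $\xi_{k+1}=\xi_k+2\langle\Delta_k,\bar x-x^*\rangle+|\Delta_k|^2$, we obtain
$$\xi_{k+1}\le\xi_k+\alpha_k\Big(2U(x^*,\bar y)-2U(\bar x,\bar y)-\mu(1-t)\xi_k+Cd_k/t\Big).$$
In the same way, $\eta_k=|\bar y(k)-y^*|^2$ satisfies
$$\eta_{k+1}\le\eta_k+\beta_k\Big(2U(\bar x,\bar y)-2U(\bar x,y^*)-\mu(1-t)\eta_k+Cd_k/t\Big).$$
Both stepsize sequences are non-increasing, so $W_{k+1}\le\beta_k\xi_{k+1}+\alpha_k\eta_{k+1}$. The terms $U(\bar x,\bar y)$ cancel, leaving
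$$W_{k+1}\le W_k-\alpha_k\beta_k\big(2\Upsilon(\bar z)+\mu(1-t)r_k^2-Cd_k/t\big).\tag{8}$$
Taking $t=1$ proves (i).

For (ii), we claim that for large $k$,
$$W_{k+1}\le W_k-\alpha_k\beta_k\big(\nu r_k^2-Cd_k^{\kappa-1}\big).\tag{9}$$
Fix $t$ with $(2-t)\mu>\nu$. For $\kappa=2$, (9) follows from (8) and $2\Upsilon(\bar z)\ge\mu r_k^2$.

For $\kappa=3$, choose $R>0$ so that the ball of radius $2R$ about $z^*$ lies in $X\times Y$. If $r_k\ge R$ and $k$ is large, the term $Cd_k/t$ in (8) is at most $((2-t)\mu-\nu)r_k^2$, which gives (9). If $r_k<R$ and $k$ is large, no projection is active. Hence
$$\bar x(k+1)=\bar x-\alpha_k\big(\nabla_xU(\bar z)+O(d_k)\big),\qquad \bar y(k+1)=\bar y+\beta_k\big(\nabla_yU(\bar z)+O(d_k)\big).\tag{10}$$
As $\nabla U(z^*)=0$, we have $|\nabla U(\bar z)|\le Cr_k$ and
$$\langle\nabla_xU(\bar z),\bar x-x^*\rangle-\langle\nabla_yU(\bar z),\bar y-y^*\rangle\ge\mu r_k^2.$$
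Expanding the squares therefore yields
$$W_{k+1}\le W_k-\alpha_k\beta_k\big(2\mu r_k^2-Cd_kr_k-C\bar\gamma_k(r_k^2+d_k^2)\big).$$
Young's inequality and $\bar\gamma_k\to0$ give (9).

Finally, (6) follows from (9), (3), (5) and $\alpha_k\beta_k=\underline\gamma_k\bar\gamma_k$. $\square$

*Remark 5.1.* With one agent per side and contact at every step, the $O(d_k)$ terms in (10) vanish. In $\mathcal C_3$, (6) then holds without its last term, so every band with $b<1$ gives convergence.

The next lemma is a version of Chung's lemma [18].

**Lemma 5.3.** Let $w_k,u_k\ge0$, $\nu>0$, $g_k\to0$, and $w_{k+1}\le(1-\nu g_k)w_k+g_ku_k$ for large $k$. If $\liminf\nu kg_k>p>0$, then $\limsup k^pw_k\le C\limsup k^pu_k$.

*Proof:* There is $c>0$ with $(1+1/k)^p(1-\nu g_k)\le1-cg_k$ for large $k$. Thus $v_k=k^pw_k$ eventually satisfies $v_{k+1}\le(1-cg_k)v_k+2g_kk^pu_k$. Since $\sum g_k=\infty$, the claim holds with $C=2/c$. $\square$

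The last lemma describes how the counterexamples amplify errors. Fix $\lambda\in(1,2]$. A *stage of level $\gamma$* consists of $N=\lceil\pi\lambda/(2\gamma)\rceil$ steps with
$$(\alpha_k,\beta_k)=(\gamma,\gamma/\lambda^2)\quad\text{(type I)},\qquad\text{or}\qquad(\alpha_k,\beta_k)=(\gamma/\lambda^2,\gamma)\quad\text{(type II)}.$$
If the level is divided by $\lambda^2$ after each stage, both sequences are non-increasing, whatever the types. Consider the planar recursion
$$x_{k+1}=x_k-\alpha_k(y_k+e_k),\qquad y_{k+1}=y_k+\beta_k(x_k+e_k'),\qquad z_k=(x_k,y_k).\tag{11}$$

**Lemma 5.4.** For each $\theta\in(1,\lambda)$ there is $\delta\in(0,1)$ with the following property. Let a type I stage of level $\gamma\le\delta$ start from $|x_0|\le|y_0|=R$. Suppose (11) holds with $|e_k|,|e_k'|\le\delta R$ at every step at which $\|z_k\|\le3R$. Then $\|z_k\|\le3R$ throughout the stage, and
$$|x_N|\ge\theta R,\qquad |y_N|\le R.$$
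The same holds for type II with the roles of $x$ and $y$ exchanged.

*Proof:* Put $w_k=x_k+\mathrm i\lambda y_k$, so that $\|z_k\|\le|w_k|$ and $|w_0|\le\sqrt5R$. As long as $\|z_k\|\le3R$,
$$|w_{k+1}-(1+\mathrm i\gamma/\lambda)w_k|\le2\gamma\delta R.$$
We have $N\gamma\le\pi+1$ and $(1+\mathrm i\gamma/\lambda)^k=e^{\mathrm ik\gamma/\lambda}+O(\gamma)$ for $k\le N$. For small $\delta$, induction gives $|w_k-e^{\mathrm ik\gamma/\lambda}w_0|\le C\delta R$ and $|w_k|\le3R$, with an absolute constant $C$. Hence $w_N=\mathrm iw_0+O(\delta R)$, that is,
$$x_N=-\lambda y_0+O(\delta R),\qquad y_N=x_0/\lambda+O(\delta R).$$
This proves the claim for small $\delta$. The substitution $(x,y)\mapsto(y,-x)$ turns type II into type I. $\square$

### B. Proofs of Theorems 4.1 and 4.2

In Theorem 4.1, the sequence $\bar\gamma_k^\kappa$ is non-increasing and summable, so it is $o(1/k)$. By (3), $d_k^\kappa=o(1/k)$. Choose $\nu<2\mu$ with $\liminf\nu k\underline\gamma_k>1$. Lemma 5.3 applied to (6) with $p=1$ gives $kW_k\to0$. Then $r_k^2\le kW_k/(k\underline\gamma_k)\to0$, and $E(k)\to0$ by (5).

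In Theorem 4.2, $d_k=O(k^{-a})$ and $k\underline\gamma_k\to\infty$. Lemma 5.3 with $p=\kappa a$ gives $W_k=O(k^{-\kappa a})$, so $r_k^2=O(k^{b-\kappa a})$. Since $(b-\kappa a)/2\ge-a$, the term $Cd_k$ in (5) also obeys the claimed bound. $\square$

### C. Proof of Theorem 4.3

A long run of equal stepsizes first brings the network to a slightly biased state. A short burst of stages then amplifies the bias.

Set $\sigma=1$ if $\kappa=3$. If $\kappa=2$, take $\sigma\in(1/2,1)$ close to $1/2$. With $\theta\in(1,\lambda)$ close to $\lambda$, we can arrange that
$$\frac{\ln\theta}{\ln\lambda}\cdot\frac{b-a}2-\sigma a>\tau.\tag{12}$$
Let $\delta$ be given by Lemma 5.4, and put $\mu=\delta/6$ and $\omega=\delta^2/32$.

*Step 1: The stepsizes.* Choose multiples $K_1<K_2<\cdots$ of $4$, with $K_1$ large, $K_{j+1}\ge4K_j$ and $K_{j+1}^{-a}\le\omega K_j^{-b}$. Before time $K_1$, let $\alpha_k=\beta_k=K_1^{-a}$. For $K=K_j$, put
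$$\gamma=K^{-a},\qquad J=\Big\lfloor\frac{(b-a)\ln K}{2\ln\lambda}\Big\rfloor,$$
and define the stepsizes on $[K_j,K_{j+1})$ as follows.

1. Use $\alpha_k=\beta_k=\gamma$ for $K\le k<2K$, and $\alpha_{2K}=\beta_{2K}=\omega\gamma$.
2. From time $2K+1$, run a *burst* of $J$ stages with levels $\omega\gamma\lambda^{-2m}$, $0\le m<J$, and types I, II, I, II, and so on.
3. Afterwards use $\alpha_k=\beta_k=\min\{\omega\gamma\lambda^{-2J},k^{-a}\}$.

Since $\gamma\lambda^{-2J}\ge K^{-b}$, the burst takes $O(K^b)$ steps and ends before $3K$. Both sequences are non-increasing and lie in $[\omega k^{-b},3k^{-a}]$ for $k\ge K_1$. They differ only during bursts, which proves (i).

*Step 2: The network and the games.* Let $n_1=1$ and $n_2=2$, and let all entries of $A_2(k)$ equal $1/2$. At each step both maximizers hear the minimizer, and the minimizer hears the first maximizer. Then $\alpha_{1,k}=\alpha_k$ and $\beta_{j,k}=2\beta_k$.

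For $\kappa=3$, take $X=Y=[-1,1]$ and
$$U=\tfrac\mu2(x^2-y^2)+xy,\qquad f_1=U,\qquad g_{1,2}=\tfrac12(U\pm y).\tag{13}$$

For $\kappa=2$, take $X=[-1,1]$, let the maximizers' variable be $(y,v)\in Y=[-1,1]^2$, and set
$$U=\tfrac\mu2(x^2-y^2-v^2)+xy+F(x,v),\qquad f_1=U,\qquad g_{1,2}=\tfrac12(U\pm v),\tag{14}$$
where $F(x,0)=0$ and, for $v\ne0$,
$$F(x,v)=|v|^{2\sigma}\Big(c\arctan\frac{x}{|v|^\sigma}-1\Big),\qquad c=\min\Big\{\frac{\mu^2}{30},\frac{2\sigma-1}5\Big\}.$$

We check that (14) belongs to $\mathcal C_2$. For $v>0$ and $u=x/v^\sigma$,
$$F_x=\frac{cv^\sigma}{1+u^2},\quad |F_{xx}|\le c,\quad F_v=v^{2\sigma-1}G(u),\quad F_{vv}=v^{2\sigma-2}\big((2\sigma-1)G(u)-\sigma uG'(u)\big),$$
where $G(u)=\sigma\big(2c\arctan u-\frac{cu}{1+u^2}-2\big)$. We have $-3\le G\le-1/2$ and $|uG'(u)|\le2c$, so $F_{vv}<0$. The function $F$ is even in $v$, and its gradient tends to zero as $v\to0$, uniformly in $x$. Thus $F$ is continuously differentiable and concave in $v$, and $U$ is $(\mu/2)$-strongly convex-concave. Both games have their equilibrium at the origin.

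Write $x_k$ for the minimizer's state, and $y_k,v_k$ for the averages of the maximizers' coordinates. At a step $k\ge1$ with no active projection,
$$x_{k+1}=x_k-\alpha_k(\mu x_k+y_k+s_k),\qquad y_{k+1}=y_k+\beta_k(x_k-\mu y_k).\tag{15}$$
In (13), $s_k=y_1(k)-y_k$. It always satisfies $|s_k|\le\beta_{k-1}$, and $s_k=\beta_{k-1}$ if step $k-1$ had no active projection. In (14), $s_k=F_x(x_k,v_k+\beta_{k-1})$ provided the $v$-coordinates were not clipped at step $k-1$.

*Step 3: The bias.* Fix any initial condition. All asymptotics below refer to $K=K_j\to\infty$. Put $S=\gamma$ in (13) and $S=c\gamma^\sigma$ in (14). We show that
$$|x_{2K+1}|\le S/2\le|y_{2K+1}|,\qquad\text{and}\qquad |s_k|\le\delta S/4\ \text{ during the burst}.\tag{16}$$
We repeatedly use the fact that $(1-\mu\gamma/2)^{K/4}$ decays faster than any power of $\gamma$.

On $[K,2K)$ we have $W_k=\gamma r_k^2$ and $d_k\le C\gamma$. Inequality (6) for the class $\mathcal C_2$, with $\nu=\mu/2$, gives $r_k\le C\sqrt\gamma$ on $[5K/4,2K)$. In particular, no projection is active there.

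In (14), the derivative $U_v$ has sign opposite to $v$, and $\mu|v|\le|U_v|\le4|v|^{2\sigma-1}$ on $X\times Y$. The projection acts coordinatewise, so whenever the $v$-coordinates are not clipped,
$$|v_{k+1}|\le\max\big\{(1-\mu\beta_k)|v_k|,\;4\beta_k|v_k|^{2\sigma-1}\big\}.$$
By induction, $|v_k|\le C\sqrt\gamma$ for all $k\ge5K/4$, and these coordinates are not clipped again. The second entry of the maximum is therefore $o(\gamma)$. Hence $|v_k|=o(\gamma)$ uniformly for $k\ge3K/2$.

During the burst $\beta_{k-1}\le\omega\gamma$. In both games it follows that $|s_k|\le(2\omega)^\sigma S\le\sqrt{2\omega}\,S=\delta S/4$. This is the second part of (16).

For the first part, let $\zeta_k=x_k+\mathrm iy_k$. On $[3K/2,2K)$,
$$\zeta_{k+1}=\big(1+\gamma(\mathrm i-\mu)\big)\zeta_k-\gamma s_k,\qquad |1+\gamma(\mathrm i-\mu)|\le1-\mu\gamma/2,\qquad |s_k|\le2S.$$
Thus $|\zeta_k|\le5S/\mu$ on $[7K/4,2K]$. On this interval $s_k=S$ in (13). In (14), the formula for $F_x$ applies with $|u|\le6c/\mu$, so
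$$|s_k-S|\le\big(36c^2/\mu^2+o(1)\big)S\le\mu S/20.$$
The recursion with $s_k\equiv S$ has the fixed point $\zeta^\circ=-S(\mu+\mathrm i)/(1+\mu^2)$. Using the contraction once more gives $|\zeta_{2K}-\zeta^\circ|\le S/10+o(S)$. Step $2K$ moves the state by $O(\gamma S)$. Since $\mu\le1/6$, (16) follows.

*Step 4: The amplification.* Suppose a stage starts with $R=\|(x_k,y_k)\|\in[S/2,1/6]$, and its type matches the larger coordinate as in Lemma 5.4. While the norm is at most $3R\le1/2$, no projection is active. Then (15) has the form (11), with
$$|e_k|,|e_k'|\le3\mu R+\delta S/4\le\delta R.$$
The stage multiplies the norm by at least $\theta$ and leaves the other coordinate larger, as the next type requires. By (16), this argument starts with the first stage. So either the norm exceeds $1/6$ at some stage boundary, or it is at least $\theta^JS/2$ when the burst ends. By (12), $\theta^JS/2\ge K^\tau$ for large $K$. Therefore
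$$\max_{2K\le k\le3K}E(k)\ge\min\{1/6,K^\tau\}$$
for all large $K=K_j$, which proves (ii). $\square$

### D. Proof of Theorem 4.4

Multiplying $U$ by a positive constant and dividing the stepsizes by it changes neither the trajectory nor $\mu\underline\gamma_k$. It therefore suffices to treat one value of $\mu$.

Fix $c_1\in(c_0,1/2)$. For small $h>0$, put $\lambda=1+h$ and $\mu=4c_1h/\pi$. Take $f_1=g_1=\frac\mu2(x^2-y^2)+xy$ on $[-1,1]^2$, with contact at every step and initial state $(1,0)$. Run consecutive stages of levels $h^2\lambda^{-2m}$, $m\ge0$. Choose type I if $|x|\le|y|$ at the start of the stage, and type II otherwise. This defines two deterministic sequences.

Stage $m$ starts at a time asymptotic to $\pi\lambda^{2m+1}/\big(2h^2(\lambda^2-1)\big)$. Hence both sequences belong to $\Gamma(1,1)$, and for small $h$,
$$\liminf_{k\to\infty}\mu k\underline\gamma_k=\frac{\pi\mu}{2\lambda(\lambda^2-1)}=\frac{2c_1}{(1+h)(2+h)}>c_0.$$

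Consider a type I stage of level $\gamma\le h^2$ that starts with norm $R\le1/6$, and count time from its start. By the argument of Lemma 5.4, for small $h$ the norm stays below $3R$ and no projection is active. For $w_k=x_k+\mathrm i\lambda y_k$,
$$w_{k+1}=(1-\mu\gamma+\mathrm i\gamma/\lambda)w_k+\mathrm i\mu\gamma(\lambda-\lambda^{-1})y_k.$$
The last term is $O(h^2\gamma R)$, so $w_N=\mathrm ie^{-\pi\mu\lambda/2}w_0+O(h^2R)$, with absolute constants. Consequently
$$|x_N|\ge\big(\lambda e^{-\pi\mu\lambda/2}-O(h^2)\big)R=\big(1+(1-2c_1)h-O(h^2)\big)R.$$
For small $h$ this factor exceeds one. Type II is symmetric.

The state never equals zero. Indeed, the linear part of a step has determinant $(1-\mu\alpha_k)(1-\mu\beta_k)+\alpha_k\beta_k>0$, and the projection maps nonzero points to nonzero points. Thus the norm exceeds $1/6$ at infinitely many stage boundaries. $\square$

### E. Proof of Theorem 4.5

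(Sufficiency) Let $a=b<1$ and $\varepsilon>0$. By compactness there is $\upsilon>0$ with $\Upsilon(z)\ge\upsilon$ whenever $|z-z^*|\ge\varepsilon$. By Lemma 5.2(i), for large $k$,
$$r_k\ge\varepsilon\quad\Longrightarrow\quad W_{k+1}\le W_k-\upsilon\alpha_k\beta_k.$$
On $[l/2,l)$ we have $W_k=O(l^{-a})$, while the sum of $\alpha_k\beta_k$ is at least $l^{1-2a}/C$. Since $a<1$, for large $l$ this interval contains a time with $r_k<\varepsilon$. Let $k$ be the last one. Then $r_{k+1}\le2\varepsilon$ and $W_l\le W_{k+1}$, so
$$r_l^2\le4\varepsilon^2\,\bar\gamma_{k+1}/\underline\gamma_l\le C\varepsilon^2,$$
with $C$ independent of $\varepsilon$. Hence $E(l)\to0$.

(Necessity) If $b=1$, Theorem 4.4 applies because $\Gamma(1,1)\subset\Gamma(a,1)$. Let $a<b<1$. Choose an even integer $D>2+4/(b-a)$ and take
$$f_1=g_1=xy+(x^D-y^D)/D\quad\text{on }[-1,1]^2,$$
with one agent per side, contact at every step, and $z_0=(1,0)$. This game lies in $\mathcal C_1$. When no projection is active, it gives (11) with $e_k=x_k^{D-1}$ and $e_k'=-y_k^{D-1}$.

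Take $\lambda=2$, $\theta=\sqrt2$ and the corresponding $\delta$. Choose $R_0\in(0,1/6]$ with $3^{D-1}R_0^{D-2}\le\delta$. Then Lemma 5.4 applies to stages of small level that start with norm at most $R_0$.

Use the schedule of Step 1 in Section V.C with $\omega=1$ and two changes. The first type in each burst is chosen to match the larger coordinate. Also, the burst is stopped at the first stage boundary, including its start and end, at which $\|z_k\|>R_0$. The resulting sequences still lie in $\Gamma(a,b)$. We show by induction that every burst reaches such a boundary if $K_1$ is large.

Consider the burst associated with $K$, and put $\varrho=(3K)^{-1/(D-2)}\le R_0$. The burst is preceded by at most $3K$ steps with $\alpha_k=\beta_k\le1/8$, which begin at a state with $|z|>R_0$. At each of these steps $|z_{k+1}-z_k|\le2\alpha_k|z_k|$, so $|z_{k+1}|\ge\frac34|z_k|$. If $|z_k|<\varrho$, no projection is active and
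$$|z_{k+1}|^2\ge|z_k|^2-2\alpha_k(x_k^D+y_k^D)\ge\Big(1-\frac1{12K}\Big)|z_k|^2.$$
Apply these bounds from the last time at which $|z_k|\ge\varrho$. They show that the burst starts with $|z|\ge(3/4)^{3/2}\varrho$, and hence with $\|z\|\ge\varrho/3$.

If the norm were at most $R_0$ at every stage boundary, Lemma 5.4 would give
$$R_0\ge\theta^J\varrho/3\ge C^{-1}K^{(b-a)/4-1/(D-2)}.$$
The exponent is positive, so this is impossible for $K\ge K_1$ large. Thus $E(k)>R_0$ infinitely often. $\square$

## VI. Examples

The following examples are calculated from the formulas above.

**Example 6.1.** Take $\lambda=2$ and neglect the $O(\delta R)$ terms in Lemma 5.4. A burst starting at level $\gamma$ from $(0,S)$ proceeds as follows.

| Stage | $(\alpha_k,\beta_k)$ | Initial state | Final state | $W$ |
|---|---|---|---|---|
| 0 | $(\gamma,\ \gamma/4)$ | $(0,S)$ | $(-2S,0)$ | $\gamma S^2$ |
| 1 | $(\gamma/16,\ \gamma/4)$ | $(-2S,0)$ | $(0,-4S)$ | $\gamma S^2$ |
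| 2 | $(\gamma/16,\ \gamma/64)$ | $(0,-4S)$ | $(8S,0)$ | $\gamma S^2$ |

Each side lowers its stepsize when the opponent's error is zero, so $W$ is preserved while the error doubles. Crossing the band from $k^{-a}$ to $k^{-b}$ in this way multiplies the error by $k^{(b-a)/2}$. This is the factor by which the bound of Theorem 4.2 exceeds its value at $b=a$.

**Example 6.2.** Theorems 4.2, 4.3 and 4.5 give the following worst cases. Every displayed exponent is optimal.

| Band | $\mathcal C_1$ | $\mathcal C_2$ | $\mathcal C_3$ |
|---|---|---|---|
| $\Gamma(0.6,0.6)$ | converges | $O(k^{-0.3})$ | $O(k^{-0.6})$ |
| $\Gamma(0.6,0.9)$ | can fail | $O(k^{-0.15})$ | $O(k^{-0.45})$ |
| $\Gamma(0.4,0.9)$ | can fail | can fail | $O(k^{-0.15})$ |
| $\Gamma(0.25,0.9)$ | can fail | can fail | can fail |

## VII. Conclusions

We examined the algorithm of [1] on compact action sets when each subnetwork chooses its own non-increasing stepsize sequence. For bands $\Gamma(a,b)$ with $b<1$, the critical value of $b/a$ is $1$ for strictly convex-concave games and $2$ for strongly convex-concave games. It is $3$ when the latter also have Lipschitz local gradients and an interior equilibrium. In the strongly convex-concave classes, the critical constant at the scale $1/k$ is $1/(2\mu)$. We have not decided whether convergence holds at the equalities $b=2a$ in $\mathcal C_2$, $b=3a$ in $\mathcal C_3$, or $\liminf k\underline\gamma_k=1/(2\mu)$.

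## References

[1] Y. Lou, Y. Hong, L. Xie, G. Shi, and K. H. Johansson, "Nash equilibrium computation in subnetwork zero-sum games with switching communications," *IEEE Trans. Autom. Control*, vol. 61, 2016; arXiv:1312.7050.

[2] B. Gharesifard and J. Cortés, "Distributed convergence to Nash equilibria in two-network zero-sum games," *Automatica*, vol. 49, 2013.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] S. Huang, J. Lei, Y. Hong, U. V. Shanbhag, and J. Chen, "No-regret distributed learning in subnetwork zero-sum games," arXiv:2108.02144.

[5] W. Li, Z. Chen, Y. Lou, and Y. Hong, "Convergence properties of the distributed projected subgradient algorithm over general graphs," arXiv:2103.16993.

[6] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

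[7] Y. Huang, X. Li, Y. Shen, N. He, and J. Xu, "Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes," arXiv:2406.02939.

[8] V. S. Borkar, "Asynchronous stochastic approximations," *SIAM J. Control Optim.*, vol. 36, 1998.

[9] H. Yu, Y. Wan, and R. S. Sutton, "Asynchronous stochastic approximation with applications to average-reward reinforcement learning," arXiv:2409.03915.

[10] V. S. Borkar, "Stochastic approximation with two time scales," *Syst. Control Lett.*, vol. 29, 1997.

[11] F. Yousefian, A. Nedić, and U. V. Shanbhag, "Self-tuned stochastic approximation schemes for non-Lipschitzian stochastic multi-user optimization and Nash games," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[12] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[13] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423.

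[14] J. P. Bailey, G. Gidel, and G. Piliouras, "Finite regret and cycles with fixed step-size via alternating gradient descent-ascent," in *Proc. COLT*, 2020.

[15] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989.

[16] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[18] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, 1954.
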